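# A Short Proof of Strong Tractability for Quasi Linear Contractions with a Common Transition Density

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of the theorem of Rust, Traub and Woźniakowski that the fixed point of a quasi linear contraction can be approximated at a given state with $O(\varepsilon^{-1-\delta})$ function evaluations, whatever the dimension. As in their theorem, there is a single transition density, the data lie in a weighted Sobolev space on $[0,R]^d$, and sample points and coefficients are precomputed. We replace successive approximation and the weighted tensor product algorithm by one weighted sum of payoff values at greedily chosen points. Its analysis rests on the inequalities of Bessel and Hölder. It relaxes the condition on the sum-exponent of the weights from $p_\gamma\le 1/4$ to $p_\gamma\le 1/2$, and lowers the exponent of arithmetic operations from 2 to 1. The theorem makes two companion assertions, one about conditional expectations and one about an algorithm whose points do not depend on the density. We prove both for $R\le1$ and show that they can fail for $R>1$.

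## 1 Introduction

We study the worst case cost of computing one value $V^*(s^*)$ of the solution of

$$V=\pi+\beta EV,\qquad EV(s)=\int_{[0,R]^d}V(t)\,p(t|s)\,dt. \tag{1}$$

Here $\pi$ is a payoff, $\beta\in(0,1)$ is a discount factor and $p$ is a Markov transition density. Equation (1) prices an asset with dividends $\pi$. It is also the fixed point equation of every quasi linear contraction whose transition densities coincide. In applications the number $d$ of state variables can be very large.

For Lipschitz data, Chow and Tsitsiklis (1989) showed that the worst case cost of dynamic programming is exponential in $d$. Rust (1997) avoided this growth for a class of problems by randomizing. Rust, Traub and Woźniakowski (2002), RTW for short, avoided it deterministically by assuming that the data lie in a weighted Sobolev space. Their main result, Theorem 7, says that roughly $\varepsilon^{-1}$ function values then suffice for (1) in every dimension.

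Their proof analyzes perturbed successive approximations, reduces each step to quadrature, and reduces quadrature to $L_2$-approximation. It then invokes the theorem of Wasilkowski and Woźniakowski (1999) on the *weighted tensor product* (WTP) algorithm, and finally bounds the Sobolev norms of all the iterates. We know of no other published proof. The sampling theorems of Krieg and Ullrich (2021) or Dolbeault, Krieg and Ullrich (2023) could replace the WTP theorem, but they rest on random matrix estimates and leave the other steps in place. Dick, Kritzer, Kuo and Sloan (2007) and Werschulz and Woźniakowski (2015) study the tractability of Fredholm equations for other classes of data.

Our proof uses none of these steps. The algorithm is a single sum,

$$V^*(s^*)\approx\sum_{j=1}^n w_j\,\pi(t_j). \tag{2}$$

The reason it works is simple. Suppose that some points have been sampled, and consider the solution of unit norm that is largest at $s^*$ among those whose payoff vanishes at all of them. Because (1) is a contraction, this payoff must be comparably large somewhere, and we sample there next. Each new sample reveals the coefficient of the solution along one more Gram–Schmidt vector. The smaller that vector is in the sup-norm, the more the error falls. Finally, orthonormal functions in a weighted Sobolev space are small in the sup-norm on average.

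This selection rule is the *orthogonal greedy algorithm*; see DeVore and Temlyakov (1996). It has been used for quadrature by Santin, Karvonen and Haasdonk (2020), for collocation by Wenzel, Winkle, Santin and Haasdonk (2022), and for several targets at once by Wirtz and Haasdonk (2013). The closest work to ours is Li and Siegel (2024), which Karvonen and Santin (2026) apply to kernel quadrature. The error recursion in our Lemma 2 is that of Li and Siegel. They complete it with a volume comparison, which calls for estimates of entropy numbers. We complete it with the elementary Lemma 1, an inequality of a kind familiar from absolutely summing operators (Pietsch, 1987), whose constant is visibly independent of $d$. Our contribution is this shortcut and its application to (1).

Section 2 states the problem and the theorem of RTW. Section 3 proves the two lemmas, and Section 4 deduces the complexity bounds. Section 5 treats the asset pricing example of RTW, and Section 6 concludes. The appendix, on which Sections 2–5 do not depend, proves directly the assertion of RTW about their own algorithm. It also shows why two of their assertions need $R\le1$.

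## 2 The Quasi Linear Contraction Problem

Let $S_d=[0,R]^d$, and let $B_d$ be the space of continuous functions on $S_d$ with the sup-norm $\|\cdot\|$. We write $\|\cdot\|_2$ for the norm of $L_2(S_d)$. A function $f:\mathbb R^m\to\mathbb R$ is *quasi linear* if it is continuous, nondecreasing, and satisfies $f(x_1+a,\dots,x_m+a)=f(x)+a$ for all real $a$. For $\pi_1,\dots,\pi_m\in B_d$ and a common transition density $p$, the associated contraction is

$$\Gamma(V)=f(\pi_1+\beta EV,\dots,\pi_m+\beta EV)=\pi+\beta EV,\qquad \pi=f(\pi_1,\dots,\pi_m).$$

**The space.** Fix weights $\gamma_{d,i}\ge0$. The space $F=F_{d,\gamma}$ is the Hilbert tensor product of $d$ Sobolev spaces on $[0,R]$. The $i$th factor has squared norm

$$V(0)^2+\gamma_{d,i}^{-1}\int_0^R V'(x)^2\,dx,$$

and consists of the constants if $\gamma_{d,i}=0$. We denote the inner product and norm of $F$ by $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$. We have $F\subset B_d$ and $V(s)=\langle V,K(\cdot,s)\rangle$, where $K(x,s)=\prod_i(1+\gamma_{d,i}\min(x_i,s_i))$. The *sum-exponent* of the weights is

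$$p_\gamma=\inf\Big\{r>0:\ \sup_d\sum_{i=1}^d\gamma_{d,i}^{\,r}<\infty\Big\}.$$

**The data.** We assume that $\pi\in F$ and that $p$ belongs to the class $P_L$ for some $L\ge1$. This class consists of the transition densities with $p(t|\cdot)\in F$ for all $t$ and

$$\sup_s\|p(\cdot|s)\|_2\le L,\qquad \int_{S_d}\|p(t|\cdot)\|_F^2\,dt\le L^2. \tag{3}$$

By the second condition, for $V\in B_d$ we may read $EV$ as an $F$-valued integral:

$$EV=\int_{S_d}V(t)\,p(t|\cdot)\,dt\in F,\qquad \|EV\|_F\le L\|V\|_2. \tag{4}$$

Since $\|EV\|\le\|V\|$, the map $\Gamma$ has a unique fixed point $V^*\in B_d$. By (1) and (4), $V^*\in F$.

**Definition 1.** Let $0<\varepsilon\le1/2$. The *quasi linear contraction problem* asks, for a given $s^*\in S_d$, for a number within $\varepsilon\max(\|V^*\|,\|V^*\|_F)$ of $V^*(s^*)$. Such a number is an *$\varepsilon$-approximation*. The *conditional expectation problem* asks for points $t_j$ and functions $a_j$ such that

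$$\Big\|EV-\sum_{j=1}^n V(t_j)\,a_j\Big\|\le\varepsilon\|V\|_F\qquad\text{for all }V\in F.$$

We use the cost model of RTW. The objects $f,p,\beta,s^*$ are fixed, and the payoffs $\pi_k$ are the input. A value of $\pi_k$ costs $c(d)$, a value of $f$ costs $c(f)$, and an arithmetic operation costs 1. Sample points and coefficients may depend on the fixed objects and are precomputed without charge. A problem is *strongly tractable* if $C\varepsilon^{-q}$ sample points suffice, with $C$ and $q$ independent of $d$, and a similar bound holds for the arithmetic. The infimum of such $q$ is the *strong exponent*.

Theorem 7 of RTW assumes $p_\gamma\le1/4$, $\pi\in F$ and $p\in P_L$, and makes three assertions.

**(a)** The quasi linear contraction problem is strongly tractable with strong exponent 1. For every $q=1+\delta>1$, its cost is

$$O\Big(c(d)\,mL^{2q}\varepsilon^{-q}\ln^{q}\varepsilon^{-1}+c(f)\,mL^{2q}\varepsilon^{-q}\ln^{q+1}\varepsilon^{-1}+mL^{4q}\varepsilon^{-2q}\ln^{2q}\varepsilon^{-1}\Big). \tag{5}$$

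**(b)** The conditional expectation problem is strongly tractable with strong exponent 1.

**(c)** Successive approximation with a WTP algorithm attains (5).

The weights being fixed, factors in the $O$-notation depend only on $\beta$, $\delta$ and $R$.

We prove (a) for every $R$. We prove (b) and (c) for $R\le1$, and Section 7.2 shows that they cannot be kept as stated for $R>1$. This restriction is a matter of normalization. If densities and integrals are taken with respect to the uniform *probability* measure on $S_d$, the substitution $t\mapsto t/R$ reduces every $R$ to $R=1$, with weights $R\gamma_{d,i}$ and the same $p_\gamma$.

## 3 Choosing the Sample Points

Assume that $p_\gamma\le1/2$, and fix $q=1+\delta$. It suffices to consider $q\in(1,2]$. With $\zeta(q)=\sum_{j\ge1}j^{-q}$, put

$$A=\sup_d\ \prod_{i=1}^d\Big(1+\zeta(q)(R\gamma_{d,i})^{q/2}\Big)^{1/q}. \tag{6}$$

This is finite because $q/2>p_\gamma$ and $1+x\le e^x$.

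**Lemma 1.** *If $u_1,\dots,u_n$ are orthonormal in $F$, then their sup-norms satisfy*

$$\Big(\sum_{j=1}^n\|u_j\|^2\Big)^{1/2}\le A\,n^{1-1/q}.$$

**Proof.** Let $\omega_k$ be the $k$th positive zero of the cosine, so that $\omega_k\ge\sqrt2\,k$. The functions $\sqrt{2/R}\cos(\omega_kx/R)$ form an orthonormal basis of $L_2[0,R]$. Integrating, we see that the $i$th factor of $F$ has the orthonormal basis

$$1,\qquad \sqrt{2R\gamma_{d,i}}\;\omega_k^{-1}\sin(\omega_kx/R)\quad(k\ge1),$$

where the sines are omitted if $\gamma_{d,i}=0$. The $k$th sine term has sup-norm at most $\sqrt{R\gamma_{d,i}}/k$. Products of these functions therefore form an orthonormal basis $\{\phi_\nu\}$ of $F$ with

$$\sum_\nu\|\phi_\nu\|^q\le A^q. \tag{7}$$

Let $b_\nu=(\sum_j\langle u_j,\phi_\nu\rangle^2)^{1/2}$. Bessel's inequality gives $b_\nu\le1$, and Parseval's identity gives $\sum_\nu b_\nu^2=n$. Hence $\sum_\nu b_\nu^{q'}\le n$ for the conjugate exponent $q'=q/(q-1)\ge2$. Since $\|u_j\|\le\sum_\nu|\langle u_j,\phi_\nu\rangle|\,\|\phi_\nu\|$, the triangle inequality in $\mathbb R^n$ and Hölder's inequality yield

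$$\Big(\sum_j\|u_j\|^2\Big)^{1/2}\le\sum_\nu b_\nu\|\phi_\nu\|\le A\,n^{1/q'}.\qquad\triangle$$

For $n=1$ the lemma says that

$$\|V\|\le A\|V\|_F\qquad\text{for all }V\in F. \tag{8}$$

We now recover functionals $\langle g_i,V\rangle$ from values of a function $TV$. The fixed point problem needs only one functional. In that case the sums over $i$ disappear, and hypothesis (9) below reads $\langle g,V\rangle\le\Lambda\|TV\|$.

**Lemma 2.** *Let $T:B_d\to B_d$ be linear with $\|TV\|\le2\|V\|$. Let $(g_i)$ be a finite or countable family in $F$ with $\sum_i\|g_i\|_F^2<\infty$. Suppose that*

$$\sum_i\langle g_i,V_i\rangle\le\Lambda\max_{t\in S_d}\Big(\sum_i TV_i(t)^2\Big)^{1/2}\qquad\text{whenever }\sum_i\|V_i\|_F^2<\infty. \tag{9}$$

*Then for every $n$ there are $t_1,\dots,t_n\in S_d$ and $\psi_1,\dots,\psi_n\in F$ such that, for all $V\in F$, the function $\hat V=\sum_jTV(t_j)\,\psi_j$ satisfies*

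$$\Big(\sum_i\langle g_i,V-\hat V\rangle^2\Big)^{1/2}\le2\Lambda A\,n^{-1/q}\,\|V\|_F. \tag{10}$$

**Proof.** By (8), the series under the maximum in (9) converges uniformly, so the maximum exists. Also by (8), there are $k_t\in F$ with $TV(t)=\langle V,k_t\rangle$ for $V\in F$.

We choose the points one at a time. Let $Q_j$ be the orthogonal projection onto the span of $k_{t_1},\dots,k_{t_j}$, with $Q_0=0$, and let

$$e_j=\Big(\sum_i\|g_i-Q_jg_i\|_F^2\Big)^{1/2}.$$

At step $j$, form the residuals $r_i=g_i-Q_{j-1}g_i$ and let $t_j$ maximize $\sum_iTr_i(t)^2$.

Take $\hat V=Q_nV$. This is a linear function of the numbers $\langle V,k_{t_j}\rangle=TV(t_j)$, so it has the stated form. Since $\langle g_i,V-Q_nV\rangle=\langle g_i-Q_ng_i,V\rangle$, the left side of (10) is at most $e_n\|V\|_F$. It remains to bound $e_n$, which we may assume to be positive.

Consider step $j\le n$. Hypothesis (9) with $V_i=r_i$ gives

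$$0<e_{j-1}^4\le\Lambda^2\sum_iTr_i(t_j)^2. \tag{11}$$

Thus $k_{t_j}$ is not orthogonal to all the $r_i$, so it is not in the span of its predecessors. Let $u_j$ be the unit vector that it contributes in the Gram–Schmidt process. The new residual $r_i-\langle r_i,u_j\rangle u_j$ is orthogonal to $k_{t_j}$ and to $u_j$. Therefore

$$Tr_i(t_j)=\langle r_i,u_j\rangle\,Tu_j(t_j),\qquad \sum_i\langle r_i,u_j\rangle^2=e_{j-1}^2-e_j^2.$$

Substituting in (11), and using $e_j\le e_{j-1}$ and $|Tu_j(t_j)|\le2\|u_j\|$, we get $e_{j-1}^2e_j^2\le4\Lambda^2\|u_j\|^2(e_{j-1}^2-e_j^2)$. Equivalently,

$$1\le2\Lambda\,\|u_j\|\,\big(e_j^{-2}-e_{j-1}^{-2}\big)^{1/2}.$$

Sum over $j$, and apply the Cauchy–Schwarz inequality and Lemma 1. The differences telescope, and we obtain $n\le2\Lambda A\,n^{1-1/q}/e_n$. Hence $e_n\le2\Lambda An^{-1/q}$. $\triangle$

## 4 Strong Tractability

The two upper bounds follow by taking $T=I-\beta E$ and $T=I$.

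**Theorem 1.** *Let $p_\gamma\le1/2$, $q\in(1,2]$, $\pi\in F$ and $p\in P_L$, and let $A$ be given by (6).*

1. *For every $R>0$, a sum (2) with precomputed points and coefficients gives an $\varepsilon$-approximation to $V^*(s^*)$, with*
$$n=\Big\lceil\Big(\frac{2A}{(1-\beta)\,\varepsilon}\Big)^{q}\Big\rceil\qquad\text{and}\qquad\text{cost}\le n\,\big(m\,c(d)+c(f)+2\big).$$

2. *For $R\le1$, the conditional expectation problem can be solved with $\lceil(2A^2L/\varepsilon)^q\rceil$ points.*

3. *Over the class $P_L$, the strong exponents in parts 1 and 2 are exactly 1, provided that some weight is positive in a dimension for which $P_L$ is nonempty.*

**Proof.** *Part 1.* Take $T=I-\beta E$ and the single function $g=K(\cdot,s^*)$. Clearly $\|TV\|\le2\|V\|$. From $\|V\|\le\|TV\|+\beta\|V\|$ we get

$$\langle g,V\rangle=V(s^*)\le\frac{\|TV\|}{1-\beta},$$

which is (9) with $\Lambda=1/(1-\beta)$. Since $V^*\in F$ and $TV^*=\pi$, Lemma 2 gives, with $w_j=\psi_j(s^*)$,

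$$\Big|V^*(s^*)-\sum_{j=1}^nw_j\,\pi(t_j)\Big|\le\frac{2A}{1-\beta}\,n^{-1/q}\,\|V^*\|_F. \tag{12}$$

The points and coefficients do not depend on the payoffs. Each term of the sum takes $m$ payoff values, one value of $f$ and two arithmetic operations.

*Part 2.* By (4) and $R\le1$ we have $\|EV\|_F\le L\|V\|$, so $E$ is bounded on $F$ by (8). Take $T=I$ and $g_\nu=E^*\phi_\nu$, where $E^*$ is the adjoint in $F$. Then $\sum_\nu\|g_\nu\|_F^2=\sum_\nu\|E\phi_\nu\|_F^2\le L^2A^2$ by (7). Moreover, (4) and the Cauchy–Schwarz inequality give

$$\sum_\nu\langle g_\nu,V_\nu\rangle=\int_{S_d}\sum_\nu\langle\phi_\nu,p(t|\cdot)\rangle\,V_\nu(t)\,dt\le\int_{S_d}\|p(t|\cdot)\|_F\Big(\sum_\nu V_\nu(t)^2\Big)^{1/2}dt.$$

The same bound with absolute values justifies exchanging the sum and the integral. Since $\int\|p(t|\cdot)\|_F\,dt\le L$, hypothesis (9) holds with $\Lambda=L$. The left side of (10) is now $\|EV-E\hat V\|_F$. By (8),

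$$\Big\|EV-\sum_{j=1}^nV(t_j)\,E\psi_j\Big\|\le2A^2L\,n^{-1/q}\,\|V\|_F.$$

*Part 3.* This is the classical univariate lower bound. Fix $d$ and $i$ with $\gamma_{d,i}>0$ and $P_L$ nonempty. Every density has $L_2$-norm at least $R^{-d/2}$, so $P_L$ contains the uniform density, which we take as $p$.

On the input $\pi_k\equiv-f(0)$ we have $V^*=0$, so a correct algorithm returns 0. Suppose that it samples $n$ points in doing so. Let $h(x)$ be the distance from $x_i$ to the set formed by $0$, $R$ and the $i$th coordinates of these points. Then

$$\|h\|\le R,\qquad\|h\|_F^2=R/\gamma_{d,i},\qquad Eh\equiv\bar h\ge\frac R{4(n+1)}.$$

The algorithm also returns 0 on the input $\pi_k=h-f(0)$, for which $V^*=h+\beta\bar h/(1-\beta)$. Both norms of this $V^*$ are bounded independently of $n$, while $V^*(s^*)\ge\beta\bar h$. Hence $n+1\ge c/\varepsilon$ for some $c>0$ independent of $\varepsilon$. For the conditional expectation problem, build $h$ from the quadrature points and take $V=h$. $\triangle$

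The cost in part 1 is within (5), so Theorem 1 proves (a), and proves (b) for $R\le1$.

The bound in part 1 does not involve $L$. This is not an effect of measuring the error by $\|V^*\|_F$. Indeed, $|V^*(s^*)|\le\|\pi\|/(1-\beta)$, so Lemma 2 also applies with $T=I$ to the functional $\pi\mapsto V^*(s^*)$. It then yields (12), for other points and coefficients, with $\|\pi\|_F$ in place of $\|V^*\|_F$.

## 5 Example: Asset Pricing

In their Theorem 8, RTW consider (1) with $\gamma_{d,i}=i^{-4}$ and the truncated normal density

$$p(x|s)=\prod_{i=1}^d\frac{\exp\big(-(x_i-\alpha_{d,i}-b_ds_i)^2/(2\lambda_{d,i})\big)}{\int_0^R\exp\big(-(y-\alpha_{d,i}-b_ds_i)^2/(2\lambda_{d,i})\big)\,dy}.$$

To keep $L$ bounded in $d$, they restrict $\alpha_{d,i}$, $b_d$ and $R$, and require $\sup_d\sum_ii^4\lambda_{d,i}^{-2}<\infty$. None of this is needed here.

**Corollary 1.** *Let $\gamma_{d,i}=i^{-4}$ and $\pi\in F$. For any $R>0$, any real $\alpha_{d,i}$ and $b_d$, and any $\lambda_{d,i}>0$, an $\varepsilon$-approximation to $V^*(s^*)$ can be computed, after precomputation, at cost $O\big((c(d)+1)\,\varepsilon^{-1-\delta}\big)$ for every $\delta>0$.*

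**Proof.** The density is smooth on the compact set $S_d\times S_d$, and the weights are positive. Thus $p\in P_L$ for some $L$ depending on $d$. Apply part 1 of Theorem 1, whose bound does not involve $L$. $\triangle$

## 6 Conclusion

Strong tractability of (1) comes from two facts. The payoff controls the solution in the sup-norm, and orthonormal systems in $F$ are small in that norm. A greedy choice of points turns these facts into the rate $n^{-1/q}$ for every $q>1$.

Two limitations should be kept in mind. First, like RTW, we do not charge for precomputation. The points in (2) depend on $p$, $\beta$ and $s^*$, and finding them requires integrals against $p$ and maximizations over $S_d$. Section 7.1 gives explicit points when $R\le1$ and $p_\gamma\le1/3$, while Section 7.2 shows that dependence on $p$ is unavoidable when $R>1$. Second, like Theorem 7 of RTW, our results concern a common transition density. We make no claim about Bellman equations in which the density depends on the action.

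## 7 Appendix

### 7.1 Successive approximation with a WTP algorithm

We prove assertion (c) directly. The construction is due to Smolyak (1963) and Wasilkowski and Woźniakowski (1999). Indices are selected by their ratio of benefit to cost, as in Bungartz and Griebel (2004). A change of norm removes the need for a separate bound on the iterates.

**Proposition 1.** *Let $R\le1$, $p_\gamma\le1/3$, $q>1$, $\pi\in F$ and $p\in P_L$. There is a WTP algorithm $W$ with $n=O((L^2/\varepsilon)^q)$ points for which the iteration $V_0=0$, $V_k=\pi+\beta EWV_{k-1}$ gives an $\varepsilon$-approximation after $O(\ln\varepsilon^{-1})$ steps. Its cost is within (5).*

**Proof.** Consider one variable with weight $\gamma$. Let $I_0V=V(0)$. For $l\ge1$, let $I_l$ be piecewise linear interpolation at $2^{l-1}+1$ equidistant points of $[0,R]$, including the endpoints. Each $I_l$ is the orthogonal projection onto the span of the kernel functions at its points. Hence $\Delta_0=I_0$ and $\Delta_l=I_l-I_{l-1}$ are mutually orthogonal projections whose sum is the identity, and $\Delta_l$ uses at most $2^l$ values.

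For $l\ge1$, the function $v=\Delta_lV$ vanishes at the points of $I_{l-1}$. These are the left endpoints of intervals of length at most $2^{2-l}$ that cover $[0,R]$. Integrating $v'$ on each interval gives $\|v\|_2^2\le16\gamma\,4^{-l}\|v\|_F^2$. For $l=0$ we have $\|v\|_2\le\|v\|_F$.

For a multi-index $l$, put $|l|=\sum_il_i$, $\Delta_l=\bigotimes_i\Delta_{l_i}$ and $\theta_l=\prod_{i:\,l_i>0}16\gamma_{d,i}8^{-l_i}$. Norms of tensor products of Hilbert space operators multiply, so

$$\|\Delta_lV\|_2^2\le2^{|l|}\theta_l\,\|\Delta_lV\|_F^2.$$

Let $r=q/(q+2)$. Since $r>1/3\ge p_\gamma$,

$$C=\sup_d\sum_l2^{|l|}\theta_l^{\,r}=\sup_d\prod_{i=1}^d\Big(1+(16\gamma_{d,i})^r\sum_{j\ge1}2^{(1-3r)j}\Big)<\infty.$$

The WTP algorithm $W=\sum_{\theta_l>\tau}\Delta_l$ uses at most $\sum_{\theta_l>\tau}2^{|l|}\le C\tau^{-r}$ points. By the Cauchy–Schwarz inequality,

$$\|V-WV\|_2^2\le\sum_{\theta_l\le\tau}2^{|l|}\theta_l\cdot\sum_l\|\Delta_lV\|_F^2\le C\tau^{1-r}\|V\|_F^2.$$

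Choose $\tau$ so that $C\tau^{1-r}=\eta^2$, where $\eta=(1-\beta)\varepsilon/(4L^2)$. Since $2r/(1-r)=q$, the number of points is $O(\eta^{-q})$.

Now define the norm $N(V)=\max(\|V\|,\|V\|_F/L)$. By (3) and (4),

$$N(EV)\le\min(\|V\|,\,L\|V\|_2).$$

Put $y_k=N(V_k-V^*)$, so that $y_0=N(V^*)$. From

$$V_k-V^*=\beta E(V_{k-1}-V^*)-\beta E(V_{k-1}-WV_{k-1})$$

we obtain

$$y_k\le\beta y_{k-1}+L^2\eta\,(y_{k-1}+y_0),\qquad\text{and hence}\qquad y_k\le\Big[\Big(\frac{1+\beta}2\Big)^k+\frac\varepsilon2\Big]y_0.$$

As $y_0\le\max(\|V^*\|,\|V^*\|_F)$, a number of steps of order $\ln\varepsilon^{-1}$ suffices.

The iterates are needed only at the $n$ points and at $s^*$. The payoffs there cost $(n+1)m\,c(d)$, and each step costs $O(n\,c(f)+mn^2)$. The total is within (5). $\triangle$

### 7.2 Cubes with $R>1$

For $R>1$ the volume of $S_d$ grows exponentially, and (3) becomes weak as $d$ increases. The $L_2$-estimate (80) of RTW does not account for this volume. Strong tractability in (b) survives, but the exponent 1 does not. Assertion (c) also fails, since the WTP points of RTW are chosen without using $p$ beyond the bounds (3).

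**Proposition 2.** *Let $R>1$.*

1. *If $p_\gamma\le1/2$, the conditional expectation problem is strongly tractable with strong exponent at most 2.*
2. *For $\gamma_{d,i}=i^{-4}$, there are densities in $P_1$, one for each $d$, for which that exponent equals 2.*
3. *For the same weights, suppose that in every dimension some $n$ points, fixed independently of $p\in P_1$, suffice for an $\varepsilon$-approximation to $V^*(s^*)$. Then $n+2\ge c\,\varepsilon^{-2}$, where $c>0$ depends only on $\beta$ and $R$.*

**Proof.** *Part 1.* Use the notation of Lemma 2 with $T=I$, but let $t_j$ maximize $\|k_t-Q_{j-1}k_t\|_F$, as in De Marchi, Schaback and Wendland (2005). The maxima $\sigma_j$ are nonincreasing, and $\sigma_j=u_j(t_j)$ as long as they are positive. Lemma 1 gives $\sqrt n\,\sigma_n\le An^{1-1/q}$. Therefore

$$\|EV-EQ_nV\|\le\|V-Q_nV\|\le\sigma_{n+1}\|V\|_F\le An^{1/2-1/q}\|V\|_F,$$

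and $q$ may be arbitrarily close to 1.

For the other two parts we use densities $p(x|s)=R^{1-d}\rho(x_1|s_1)$. Both norms in (3) are $R^{(1-d)/2}$ times the corresponding univariate norms of $\rho$. If the latter are finite, then $p\in P_1$ for all large $d$.

Given $n$ sample points, choose an open interval $J\subset[0,R]$ of length $w=R/(n+2)$ that avoids their first coordinates and that of $s^*$. The tent function $h(x)=\operatorname{dist}(x_1,\mathbb R\setminus J)$ vanishes at all these points. It satisfies $\|h\|=w/2$ and $\|h\|_F=\sqrt w$.

*Part 2.* Let $\rho(\cdot|y)$ be a normal density with mean $y$, truncated to $[0,R]$. Let its variance tend to zero so slowly with $d$ that $p\in P_1$ for all large $d$, and use the uniform density for the remaining $d$. Then $\sup_y\int|x-y|\,\rho(x|y)\,dx\to0$.

Every tent is 1-Lipschitz in $x_1$. For fixed $n$ and large $d$ we thus have $\|Eh-h\|\le w/4$, wherever the points lie. So $\|Eh\|\ge w/4$, while the quadrature returns 0. This forces $\varepsilon\ge\sqrt w/4$, that is, $n+2\ge R/(16\varepsilon^2)$.

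*Part 3.* Take $d$ with $R^d\ge n+2$, and let $\rho(\cdot|y)$ be uniform on $J$. Then $p\in P_1$. The payoffs $\pi=h$ and $\pi=0$ agree at the sample points, so the algorithm returns 0 for both. For $\pi=h$ the solution is $V^*=h+\beta w/(4(1-\beta))$. Its value at $s^*$ is at least $\beta w/4$, and both of its norms are $O(\sqrt w)$. Hence $\sqrt w=O(\varepsilon)$. $\triangle$
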